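# Sharp Two-Sided MSE Bounds for State Estimation with Cumulative-Innovation Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor runs a Kalman filter on a linear Gaussian system and sends its estimate over an ideal channel whenever the cumulative normalized innovation exceeds a time-varying threshold known to the receiver. Bian, Chen and Li gave an upper bound on the trace of the resulting mean square error (MSE) matrix, but their bound can exceed the true value by an arbitrarily large factor. We determine the whole matrix up to universal constants. For every system matrix, silent duration and sequence of positive thresholds, the excess over the local MSE matrix lies between $\frac14W$ and $2W$, where $W$ is computed from the greatest convex minorant of the thresholds. We find the best possible constants in every innovation dimension $q$. They are $1/e$ and $e-1$ for $q=2$, and both tend to one as $q\to\infty$. We also show that the even moments of the remote error are at most those of the Gaussian vector with the same covariance.

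## I. Introduction

In event-triggered communication (ETC), a sensor saves energy and bandwidth by transmitting only significant data. Silence then informs the receiver, but it also makes the posterior distribution non-Gaussian. Even when the minimum mean square error (MMSE) estimate is simple, its accuracy is hard to describe.

Several ways around this difficulty are known. The authors of [4] approximated the posterior by a Gaussian distribution. Randomized triggers that preserve Gaussianity were designed in [5], and covariance bounds for event-triggered fusion were derived in [6]. In [2], [3], transmission is driven by the innovation accumulated since the last packet, which yields an exact MMSE estimator with guaranteed stability.

Bian, Chen and Li [1] extended the last scheme to time-varying thresholds. The MSE matrix then involves ratios of integrals whose dimension grows with the silent duration. Their main bound [1, Theorem 3] is, to our knowledge, the best available for general thresholds. It is one-sided, concerns only the trace, and uses only the current threshold.

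This paper treats the cumulative innovation as a random walk conditioned to stay below a boundary, and shows that straight boundaries are extremal. Straight boundaries are classical [10]–[12], and we evaluate them by the Spitzer–Baxter identity and the coefficient asymptotics used by Iglehart [11]. Curved boundaries are studied in [13], and the constraint set is the polytope of [9]. Our comparison arguments adapt standard techniques from stochastic orders [15]. For a Gaussian vector truncated to a single ball, negative correlation of the squared coordinates was proved in [7]. The idea of obtaining Gaussian moment comparisons from log-concavity appears in [8].

We prove the following for positive thresholds known to the receiver. Neither monotone thresholds nor a steady-state filter is required.

1) We give upper and lower matrix bounds on the excess MSE whose ratio is less than $8$, with optimal constants in every innovation dimension (Theorem 1).

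2) We give a trace bound that is never larger than that of [1] and is always within a constant factor of the true value (Theorem 2).

3) We extend the upper bound to all even moments and to confidence ellipsoids (Theorem 3).

4) We show that optimizing thresholds with the bound in place of the exact MSE loses at most a constant factor (Proposition 1).

Section II gives the model. Section III establishes comparison properties of the ETC scheme. Section IV proves the bounds, Section V applies them to threshold design, and Section VI presents examples.

*Notation:* Inequalities between symmetric matrices are in the positive semidefinite order, and those between vectors are componentwise. We write $x^+=\max(x,0)$, $(a)_i=a(a+1)\cdots(a+i-1)$ and $\mathbb E[X;D]=\mathbb E[X\mathbb 1(D)]$. The vector $\mathbf 1_j$ has zeros in its first $j-1$ entries and ones elsewhere.

## II. System model

Consider
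$$x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+\nu_k,$$
where $x_k\in\mathbb R^n$ and $C$ has rank $q\ge1$. The noises are zero-mean, white and Gaussian, with covariances $Q$ and $R$. The sensor computes the Kalman estimate $\hat x_k^L$, with prior and posterior error covariances $P^L_{k|k-1}$ and $P_k^L$.

**Assumption 1.** The initial state is Gaussian. It and the two noise sequences are mutually independent.

**Assumption 2.** $R>0$, and $P^L_{k|k-1}>0$ for all $k$.

Both assumptions are in force throughout. The second ensures that $\Sigma_k=P^L_{k|k-1}-P^L_k$ has rank $q$, as in [1]. Hence
$$\hat x_k^L=A\hat x_{k-1}^L+B_k\epsilon_k,\qquad B_kB_k'=\Sigma_k,$$
where the normalized innovation $\epsilon_k\sim\mathcal N(0,I_q)$ is independent of $y_0,\dots,y_{k-1}$.

Let $\gamma_k=1$ if $\hat x_k^L$ is sent and $\gamma_k=0$ otherwise, with $\gamma_0=1$. The channel is ideal, so the receiver knows $\mathcal I_k=\{\gamma_i,\gamma_i\hat x_i^L:i\le k\}$. Define
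$$\hat x_k=\mathbb E[x_k\mid\mathcal I_k],\qquad \tilde x_k=x_k-\hat x_k,\qquad P_k=\mathbb E[\tilde x_k\tilde x_k'\mid\mathcal I_k].$$

## III. The ETC scheme

Let $t<k$ be the last transmission time before $k$, and let $\tau=k-t$. The scheme of [1] is
$$\gamma_k=\mathbb 1\big(\|\epsilon_{t+1}\|^2+\dots+\|\epsilon_k\|^2>\delta_k\big).\tag{1}$$
Each threshold $\delta_k\in(0,\infty)$ may be any measurable function of $\mathcal I_{k-1}$. During a silent period the thresholds are therefore determined by $\mathcal I_t$.

Put
$$a=\frac q2,\qquad u_j=\frac{\|\epsilon_{t+j}\|^2}2,\qquad S_j=u_1+\dots+u_j,\qquad b_j=\frac{\delta_{t+j}}2,$$
with $S_0=b_0=0$. Before conditioning, the $u_j$ are independent with density $f(u)=u^{a-1}e^{-u}/\Gamma(a)$ on $(0,\infty)$. Silence up to time $k$ is the event
$$D=\{S_m\le b_m,\ 1\le m\le\tau\}.$$
For any $b\in\mathbb R^\tau$, let $Z(b)=\Pr(D)$. This is positive exactly when all $b_m>0$. For such $b$ and $x\ge0$, define
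$$\eta_j(b)=\frac1a\,\mathbb E[u_j\mid D],\qquad G_j(b;x)=\frac{Z(b-x\mathbf 1_j)}{Z(b)}.$$

**Lemma 1.** Let $X_{jl}$ be independent exponential variables of mean one. For nonnegative integers $i_1,\dots,i_\tau$,
$$\mathbb E\Big[\prod_ju_j^{i_j};D\Big]=\Big(\prod_j(a)_{i_j}\Big)\,\mathbb E\,Z\Big(b-\sum_j\sum_{l=1}^{i_j}X_{jl}\mathbf 1_j\Big).\tag{2}$$
In particular,
$$\eta_j=\int_0^\infty e^{-x}G_j(b;x)\,dx=\mathbb E\Big[1-e^{-\min_{m\ge j}(b_m-S_m)}\,\Big|\,D\Big],\tag{3}$$
and $0<\eta_1\le\dots\le\eta_\tau\le1$.

**Proof:** The function $u^if(u)/(a)_i$ is the density of $u_1$ plus $i$ independent exponential variables. Adding $x$ to $u_j$ is equivalent to replacing $b$ by $b-x\mathbf 1_j$. This gives (2). Taking one exponent equal to one and the others zero gives (3), from which the ordering follows. $\square$

For $0\le m\le\tau$ and $s\in\mathbb R$, separate the past and future constraints by setting
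$$\Phi_m(s)=\Pr(S_l\le b_l\text{ for }l\le m,\ S_m\le s),$$
$$H_m(s)=\Pr(s+S_l-S_m\le b_l\text{ for }m<l\le\tau).$$
Then $Z(b)=\int H_m\,d\Phi_m$, and $H_m$ is nonincreasing.

Prékopa's theorem [14] states that marginals of log-concave functions are log-concave. The constraints defining $\Phi_m(s)$ are jointly convex in $s$ and the Gaussian vectors $\epsilon_{t+1},\dots,\epsilon_{t+m}$. Hence $\Phi_m$ is log-concave.

**Lemma 2.** Let $\tilde b\le b$, and define $\tilde H_m$ from $\tilde b$. The ratio $\rho_m=\tilde H_m/H_m$, taken to be zero where $H_m=0$, is nonincreasing.

**Proof:** Use backward induction, starting from $\rho_\tau=1$. Suppose $\rho_m$ is nonincreasing, and let $h(v)=\mathbb 1(v\le b_m)H_m(v)$. When $H_{m-1}(s)>0$,
$$\rho_{m-1}(s)=\int\mathbb 1(v\le\tilde b_m)\rho_m(v)\,\mu_s(dv),\qquad \mu_s(dv)=\frac{f(v-s)h(v)\,dv}{H_{m-1}(s)}.$$
The integrand is nonincreasing, so it suffices to show that $\mu_s$ is stochastically nondecreasing in $s$. Let $s_1<s_2$ with $H_{m-1}(s_2)>0$.

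If $a\ge1$, then $f(v-s_2)/f(v-s_1)$ is nondecreasing on $v>s_1$, which proves the claim.

If $a=1/2$, then $f$ is decreasing on $(0,\infty)$. For $y\le s_2$ we have $\mu_{s_2}((-\infty,y])=0$. For $y>s_2$, the unnormalized masses of $\mu_s$ below and above $y$ are
$$\int_0^{y-s}f(u)h(s+u)\,du\qquad\text{and}\qquad\int_y^\infty f(v-s)h(v)\,dv.$$
On passing from $s_1$ to $s_2$, the first cannot increase because $h$ is nonincreasing. The second cannot decrease because $f$ is decreasing. Thus $\mu_{s_2}((-\infty,y])\le\mu_{s_1}((-\infty,y])$. $\square$

**Lemma 3.** On positive threshold vectors, both $G_j(b;x)$ and $\eta_j(b)$ have the following properties:

1) They are nonincreasing in $b_m$ for $m<j$.

2) They are nondecreasing in $b_m$ for $m\ge j$.

3) They do not decrease when $y\mathbf 1_i$ is added to $b$, for any $i$ and $y\ge0$.

**Proof:** By (3), it suffices to treat $G_j$.

1\) Apply Lemma 2 with $\tilde b=b-x\mathbf 1_j$. For $m<j$,
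$$G_j(b;x)=\frac{\int\rho_mH_m\,d\Phi_m}{\int H_m\,d\Phi_m}.$$
Neither $\rho_m$ nor $H_m$ depends on $b_m$. Lowering $b_m$ truncates the measure $d\Phi_m$ from above, which cannot lower the average of the nonincreasing function $\rho_m$.

2\) Let $\tilde b\le b$ agree with $b$ in its first $j-1$ entries. We prove
$$Z(\tilde b-x\mathbf 1_j)\,Z(b)\le Z(\tilde b)\,Z(b-x\mathbf 1_j).\tag{4}$$
Assume $Z(b-x\mathbf 1_j)>0$, since otherwise both sides vanish. Drop the subscript $j-1$ from $\Phi$, $H$ and $\rho$. Let $\bar\mu_x$ be the probability measure proportional to $H(v)\,d\Phi(v-x)$. Then
$$\frac{Z(\tilde b-x\mathbf 1_j)}{Z(b-x\mathbf 1_j)}=\int\rho\,d\bar\mu_x.$$
By Lemma 2, it suffices to prove $\bar\mu_x((-\infty,y])\le\bar\mu_0((-\infty,y])$ for every $y$. This is immediate if $\Phi(y-x)=0$.

Otherwise, write $H(v)=\Pr(K\ge v)$, where $K=\min_{l\ge j}(b_l-S_l+S_{j-1})$. The masses of $\bar\mu_x$ on $(-\infty,y]$ and $(y,\infty)$ are proportional to
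$$\mathbb E\,\frac{\Phi(\min(K,y)-x)}{\Phi(y-x)}\qquad\text{and}\qquad\mathbb E\Big(\frac{\Phi(K-x)}{\Phi(y-x)}-1\Big)^+.$$
Log-concavity gives $\Phi(s_1-x)\Phi(s_2)\le\Phi(s_1)\Phi(s_2-x)$ for $s_1\le s_2$. So the first expression is at most its value at $x=0$, and the second is at least its value at $x=0$. This proves (4), and hence part 2.

3\) We need
$$Z(b-x\mathbf 1_j-y\mathbf 1_i)\,Z(b)\le Z(b-x\mathbf 1_j)\,Z(b-y\mathbf 1_i).$$
This inequality is symmetric in $(j,x)$ and $(i,y)$, so we may assume $i\ge j$. It is then (4) with $\tilde b=b-y\mathbf 1_i$. $\square$

## IV. The remote MMSE estimator and its error

If $\gamma_k=1$, then $\hat x_k=\hat x_k^L$ and $P_k=P_k^L$. If $\gamma_k=0$, write
$$x_k-A^\tau\hat x_t^L=(x_k-\hat x_k^L)+\sum_{j=1}^\tau A^{\tau-j}B_{t+j}\epsilon_{t+j}.\tag{5}$$
The first term on the right is $\mathcal N(0,P_k^L)$ and independent of $y_0,\dots,y_k$. Given $\mathcal I_k$, the vectors $\epsilon_{t+j}$ have their Gaussian law conditioned on $D$. This law is invariant under a separate orthogonal transformation of each vector. Thus, as in [1, Theorem 1], $\hat x_k=A^\tau\hat x_t^L$ and
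$$P_k-P_k^L=\sum_{j=1}^\tau\eta_jM_j,\qquad M_j=A^{\tau-j}\Sigma_{t+j}(A^{\tau-j})'.\tag{6}$$

Let $\beta(\tau,\delta)=\Pr(\chi^2_{q\tau+2}\le\delta)/\Pr(\chi^2_{q\tau}\le\delta)$. In our notation, Theorems 2 and 3 of [1] state, respectively, that
$$\sum_{j=1}^\tau\eta_j\le\tau\beta(\tau,\delta_k),\tag{7}$$
$$\operatorname{tr}(P_k-P_k^L)\le\tau q\,\beta(\tau,\delta_k)\max_j\lambda_{\max}(M_j).\tag{8}$$
We will bound each $\eta_j$ separately, and from both sides.

### A. Linear thresholds

For $\sigma>0$, consider the thresholds $b_m=a\sigma m$, $1\le m\le N$. Denote their first and last coefficients by
$$L_N(\sigma)=\eta_1(b),\qquad U_N(\sigma)=\eta_N(b).$$
For a sequence $g$, let $\mathcal E_N(g)$ be the coefficient of $w^N$ in $\exp(\sum_{m\ge1}g_mw^m/m)$. It is computed from
$$\mathcal E_0(g)=1,\qquad N\mathcal E_N(g)=\sum_{m=1}^Ng_m\mathcal E_{N-m}(g).$$

**Lemma 4.** $L_N(\sigma)$ is nonincreasing in $N$, and $U_N(\sigma)$ is nondecreasing in $N$. With $F_m=\Pr(\chi^2_{qm}\le q\sigma m)$ and $\hat F_m=\Pr(\chi^2_{qm+2}\le q\sigma m)$,
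$$L_N(\sigma)=\frac{\mathcal E_N(\hat F)}{\mathcal E_N(F)},\qquad U_N(\sigma)=1-\frac{\mathcal E_N(F-\hat F)}{\mathcal E_N(F)}.\tag{9}$$

**Proof:** Letting $b_{N+1}\to\infty$ in Lemma 3(2) gives $L_{N+1}\le L_N$. Conditioning the problem of length $N+1$ on $u_1$ leaves the problem of length $N$ with every threshold raised by $a\sigma-u_1\ge0$. Lemma 3(3) then gives $U_{N+1}\ge U_N$.

Let $Y_m=a\sigma m-S_m$ and $D_N=\{Y_1>0,\dots,Y_N>0\}$. For a random walk with continuous step distribution, the Spitzer–Baxter identity [10, Sections XII.2 and XVIII.3] states that
$$\mathcal Z_\lambda(w):=1+\sum_{N\ge1}w^N\,\mathbb E[e^{-\lambda Y_N};D_N]=\exp\Big(\sum_{m\ge1}\frac{w^m}m\,\mathbb E[e^{-\lambda Y_m};Y_m>0]\Big)$$
for $\lambda\ge0$ and $0\le w<1$. Here $\Pr(Y_m>0)=F_m$, and direct integration gives
$$\mathbb E[e^{-Y_m};Y_m>0]=\frac{e^{-a\sigma m}(a\sigma m)^{am}}{\Gamma(am+1)}=F_m-\hat F_m.\tag{10}$$
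By (3), $U_N=1-\mathbb E[e^{-Y_N}\mid D_N]$, which proves the second formula in (9).

For the first, let
$$h_m=\mathbb E[e^{-Y_m};\ Y_m>0,\ Y_i>Y_m\text{ for }1\le i<m].$$
Splitting the walk at its almost surely unique minimum over $1,\dots,N$ gives
$$\mathbb E[e^{-Y_N};D_N]=\sum_{m=1}^Nh_m\,\mathbb E[e^{-Y_{N-m}};D_{N-m}],$$
$$\mathbb E[e^{-\min_{1\le m\le N}Y_m};D_N]=\sum_{m=1}^Nh_m\Pr(D_{N-m}),$$
where $D_0$ is the sure event. The first identity says that $1-\sum_mh_mw^m=1/\mathcal Z_1(w)$. By the second and (3), $L_N\Pr(D_N)$ is the coefficient of $w^N$ in $\mathcal Z_0/\mathcal Z_1$. That coefficient is $\mathcal E_N(\hat F)$. $\square$

Define
$$p_m=\frac{(am)^{am}e^{-am}}{\Gamma(am+1)},\qquad \underline c_q=\exp\Big(-\sum_{m\ge1}\frac{p_m}m\Big),\qquad \overline c_q=1+\sum_{m\ge1}\frac{a\,p_m}{am+1}.\tag{11}$$
By Stirling's formula, $p_m\le(\pi qm)^{-1/2}$, and the ratio of the two sides tends to one. Both series therefore converge.

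**Lemma 5.** The limits $L(\sigma)=\lim_NL_N(\sigma)$ and $U(\sigma)=\lim_NU_N(\sigma)$ satisfy
$$L(\sigma)\ge\underline c_q\min(1,\sigma),\qquad U(\sigma)\le\overline c_q\min(1,\sigma).$$
Moreover, $L(\sigma)=\underline c_q\sigma$ for $\sigma<1$, and $U(\sigma)/\sigma\to\overline c_q$ as $\sigma\downarrow0$.

**Proof:** We first recall a standard fact. If $d_m\ge0$, $m^{3/2}d_m\to\ell<\infty$ and $d=\sum_md_m$, then the coefficient of $w^N$ in $\exp(\sum_md_mw^m)$, multiplied by $N^{3/2}$, tends to $\ell e^d$.

To verify it, let $d^{*i}$ be the $i$-fold convolution of the sequence. Splitting convolution sums at $N/2$ shows inductively that $N^{3/2}d_N^{*i}\to i\ell d^{\,i-1}$. Among $i$ integers with sum $N$, one is at least $N/i$, so
$$N^{3/2}d_N^{*i}\le i^{5/2}d^{\,i-1}\sup_mm^{3/2}d_m.$$
Divide by $i!$ and sum over $i$ using dominated convergence.

Now let $\sigma<1$ and $\varrho=(\sigma e^{1-\sigma})^a$. Equation (10) and the series for the incomplete gamma function give
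$$F_m-\hat F_m=\varrho^mp_m,\qquad F_m=\varrho^mp_mT_m,\qquad T_m=\sum_{i\ge0}\frac{(a\sigma m)^i}{(am+1)_i}.$$
As $m\to\infty$, $T_m$ increases to $1/(1-\sigma)$. The factor $\varrho^N$ cancels in (9). Apply the fact above with $d_m$ equal to $p_mT_m/m$, $p_m(T_m-1)/m$ and $p_m/m$ to obtain
$$L(\sigma)=\underline c_q\sigma,\qquad U(\sigma)=1-(1-\sigma)\exp\Big(-\sum_{m\ge1}\frac{p_m(T_m-1)}m\Big).$$
As $\sigma\downarrow0$, $(T_m-1)/\sigma$ tends to $am/(am+1)$ and is bounded by $1/(1-\sigma)$. Hence $U(\sigma)/\sigma\to\overline c_q$.

To get $U(\sigma)\le\overline c_q\sigma$, it now suffices to show that $U_N(\sigma)/\sigma$ is nonincreasing in $\sigma$. Substitute $\epsilon_{t+i}=\sqrt\sigma\,\xi_i$. The silent region becomes the fixed convex body
$$\mathcal K=\Big\{\xi\in\mathbb R^{qN}:\ \tfrac12\textstyle\sum_{i\le m}\|\xi_i\|^2\le am,\ 1\le m\le N\Big\}.$$
With $\psi=aN-\|\xi\|^2/2$, we have $Y_N=\sigma\psi$, and the Gaussian density is proportional to $e^{\sigma\psi}$. Let $V(x)$ be the volume of $\{\xi\in\mathcal K:\psi\ge x\}$. It is absolutely continuous, and it is log-concave by Prékopa's theorem. By (3),
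$$\frac{\sigma}{U_N(\sigma)}=\frac{\sigma\int_{\mathcal K}e^{\sigma\psi}\,d\xi}{\int_{\mathcal K}(e^{\sigma\psi}-1)\,d\xi}=\frac{\int_0^{aN}e^{\sigma x}(-V'(x))\,dx}{\int_0^{aN}e^{\sigma x}V(x)\,dx}.$$
This is the mean of the nondecreasing function $-V'/V$ under the density proportional to $e^{\sigma x}V(x)$. It is therefore nondecreasing in $\sigma$, as required.

Finally, let $\sigma\ge1$. Then $U(\sigma)\le1\le\overline c_q$, and Lemma 3(2) gives $L(\sigma)\ge\sup_{\sigma_0<1}L(\sigma_0)=\underline c_q$. $\square$

**Lemma 6.** For every $q\ge1$,
$$\tfrac14<\underline c_q<1<\overline c_q<2,\qquad \underline c_q\ge e^{-1.48/\sqrt q},\qquad \overline c_q\le1+\frac{1.48}{\sqrt q}.$$
Also, $\underline c_2=1/e$ and $\overline c_2=e-1$.

**Proof:** Each series in (11) is at most $\zeta(3/2)/\sqrt{\pi q}<1.48/\sqrt q$, where $\zeta$ is the Riemann zeta function. This proves the estimates involving $\sqrt q$, and the uniform bounds for $q\ge3$.

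For $q=2$, use the tree function $\mathcal T(x)=\sum_{m\ge1}m^{m-1}x^m/m!$. It satisfies $\mathcal T=xe^{\mathcal T}$ and $\mathcal T(1/e)=1$, so $\sum_mp_m/m=1$. Also,
$$\frac{d}{dx}\big(1-e^{-\mathcal T}\big)=\frac1{1-\mathcal T}=1+\sum_{m\ge1}\frac{m^mx^m}{m!}.$$
Integrating from $0$ to $1/e$ gives $1-1/e=\overline c_2/e$.

For $q=1$, the even terms of $\sum_mp_m/m$ sum to $1/2$ by the case $q=2$. The first term is $\sqrt{2/(\pi e)}<0.484$. The remaining terms sum to at most
$$\pi^{-1/2}\big[(1-2^{-3/2})\zeta(3/2)-1\big]<0.389.$$
The total is below $1.373<\log4$. Finally,
$$\overline c_1-1\le\frac1{\sqrt\pi}\Big(\frac13+\int_1^\infty\frac{dx}{\sqrt x\,(x+2)}\Big)=\frac{1/3+\sqrt2\arctan\sqrt2}{\sqrt\pi}<1.\qquad\square$$

### B. Arbitrary thresholds

Take the greatest convex minorant of the points
$$(0,0),\ (1,\delta_{t+1}/q),\ \dots,\ (\tau,\delta_k/q),$$
and let $\sigma_j$ be its slope on $[j-1,j]$. These slopes are positive and can be found in $O(\tau)$ operations by a convex hull scan. Define
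$$W_k=\sum_{j=1}^\tau\min(1,\sigma_j)\,M_j.$$

**Theorem 1.** Under scheme (1) with arbitrary positive thresholds, if $\gamma_k=0$, then
$$L_\tau(\sigma_j)\le\eta_j\le U_\tau(\sigma_j),\qquad 1\le j\le\tau,\tag{12}$$
and consequently
$$\underline c_qW_k\ \le\ \sum_{j=1}^\tau L_\tau(\sigma_j)M_j\ \le\ P_k-P_k^L\ \le\ \sum_{j=1}^\tau U_\tau(\sigma_j)M_j\ \le\ \overline c_qW_k.\tag{13}$$
For every $q$, $\tau$ and value of the slope, each bound in (12) is attained by some thresholds and index $j$. For every $q$, the constants $\underline c_q$ and $\overline c_q$ are the best that hold for all systems, durations and thresholds, even after taking traces.

**Proof:** Fix $j$ and put $\sigma=\sigma_j$. The segment of the minorant over $[j-1,j]$ extends to a line below all the points. This line touches them at indices $l<j\le r$. Thus
$$b_m\ge b_l+a\sigma(m-l)=b_r+a\sigma(m-r),\qquad0\le m\le\tau.\tag{14}$$

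For the lower bound, condition on $D$ and on $u_1,\dots,u_l$. The remaining variables form a problem of length $\tau-l$ with thresholds $b_{l+m}-S_l$. These are at least $a\sigma m$, by (14) and $S_l\le b_l$. By Lemma 3(2), the first coefficient of this problem is at least $L_{\tau-l}(\sigma)$. Averaging, and using Lemmas 1 and 4, gives
$$\eta_j\ge\eta_{l+1}\ge L_{\tau-l}(\sigma)\ge L_\tau(\sigma).$$

For the upper bound, start from $\eta_j\le\eta_r$ and make three changes, none of which decreases $\eta_r$:

- Remove the constraints after time $r$, by letting their thresholds tend to infinity in Lemma 3(2).
- Add $a\sigma r-b_r$ to every remaining threshold. This amount is nonnegative by (14) with $m=0$, so Lemma 3(3) applies. The $m$th threshold is now at least $a\sigma m$, with equality at $m=r$.
- Lower the $m$th threshold to $a\sigma m$ for each $m<r$, using Lemma 3(1).

The thresholds are now linear, so $\eta_j\le U_r(\sigma)\le U_\tau(\sigma)$. This proves (12). Since $M_j\ge0$, (13) follows from (6) and Lemmas 4 and 5.

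For sharpness, take $\delta_{t+m}=q\sigma m$. All slopes equal $\sigma$, and the two bounds in (12) are attained at $j=1$ and $j=\tau$. Now let $\sigma<1$, $n=q$, $A=\vartheta I$ and $C=Q=R=I$, and start the filter in steady state. Then
$$\frac{\operatorname{tr}(P_k-P_k^L)}{\operatorname{tr}W_k}=\frac{\sum_j\vartheta^{2(\tau-j)}\eta_j}{\sigma\sum_j\vartheta^{2(\tau-j)}}.$$
This tends to $L_\tau(\sigma)/\sigma$ as $\vartheta\to\infty$, and to $U_\tau(\sigma)/\sigma$ as $\vartheta\to0$. Let $\tau\to\infty$ and then $\sigma\downarrow0$, and apply Lemma 5. $\square$

Theorem 1 says that, up to universal constants, silence leaves a fraction $\min(1,\sigma_j)$ of the covariance of the $j$th innovation.

There are special cases in which (8) is exact, such as equal thresholds with all $M_j$ equal to the same multiple of $I$ and $q=n$. In such cases (13) alone does not improve on it. The next bound retains the advantages of both.

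**Theorem 2.** Under the conditions of Theorem 1, define for $\theta\ge0$
$$\Psi(\theta)=\theta\tau\beta(\tau,\delta_k)+\sum_{j=1}^\tau\Big[(\operatorname{tr}M_j-\theta)^+U_\tau(\sigma_j)-(\theta-\operatorname{tr}M_j)^+L_\tau(\sigma_j)\Big],$$
and let $\Psi^*=\min_{\theta\ge0}\Psi(\theta)$. Then
$$\operatorname{tr}(P_k-P_k^L)\le\Psi^*\le\frac{\overline c_q}{\underline c_q}\operatorname{tr}(P_k-P_k^L).$$
Moreover, $\Psi^*$ is at most the right-hand side of (8). It is strictly smaller unless $\operatorname{tr}M_j=q\max_i\lambda_{\max}(M_i)$ for every $j$.

**Proof:** Write
$$\sum_j\eta_j\operatorname{tr}M_j=\theta\sum_j\eta_j+\sum_j(\operatorname{tr}M_j-\theta)\eta_j.$$
By (7) and (12), this is at most $\Psi(\theta)$. Being piecewise linear and bounded below, $\Psi$ attains its minimum at $0$ or at some $\operatorname{tr}M_j$. The second inequality follows from $\Psi^*\le\Psi(0)\le\overline c_q\operatorname{tr}W_k$ and (13).

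Let $\theta_0=q\max_i\lambda_{\max}(M_i)$. Each $M_j$ has rank at most $q$, so $\operatorname{tr}M_j\le\theta_0$. Therefore $\Psi(\theta_0)$ equals the right-hand side of (8) minus $\sum_j(\theta_0-\operatorname{tr}M_j)L_\tau(\sigma_j)$. Since every $L_\tau(\sigma_j)$ is positive, the remaining claims follow. $\square$

### C. Higher moments

Lemma 3 also controls the shape of the non-Gaussian posterior.

**Theorem 3.** Under the conditions of Theorem 1, for every $v\in\mathbb R^n$ and integer $i\ge1$,
$$\mathbb E[(v'\tilde x_k)^{2i}\mid\mathcal I_k]\le(2i-1)!!\,(v'P_kv)^i,\qquad \mathbb E[e^{v'\tilde x_k}\mid\mathcal I_k]\le e^{v'P_kv/2}.\tag{15}$$
In particular, with $\overline P_k=P_k^L+\overline c_qW_k$ and $y\ge1$,
$$\Pr\big(\tilde x_k'\overline P_k^{-1}\tilde x_k\ge ny\mid\mathcal I_k\big)\le(ye^{1-y})^{n/2}.\tag{16}$$

**Proof:** For any indices $j_1,\dots,j_N$ and numbers $s_1,\dots,s_N\ge0$,
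$$\frac{Z(b-\sum_ls_l\mathbf 1_{j_l})}{Z(b)}\le\prod_lG_{j_l}(b;s_l).$$
Indeed, if the left side is positive, it equals $\prod_lG_{j_l}(b-\sum_{m<l}s_m\mathbf 1_{j_m};s_l)$, and Lemma 3(3) bounds each factor. Substituting into (2) and using (3) gives
$$\mathbb E\Big[\prod_ju_j^{i_j}\,\Big|\,D\Big]\le\prod_j(a)_{i_j}\eta_j^{i_j}.\tag{17}$$
The right side is the same mixed moment for independent vectors $\epsilon_{t+j}\sim\mathcal N(0,\eta_jI_q)$.

Under both laws, the directions of the $\epsilon_{t+j}$ are independent, uniform, and independent of their norms. Expand $(v'\tilde x_k)^{2i}$ using (5). Terms containing an odd power have mean zero. What remains is a linear combination of the moments in (17), with nonnegative coefficients that are the same under both laws. Under the Gaussian law, the right side of (5) is $\mathcal N(0,P_k)$ by (6). This proves the first inequality in (15). The odd moments vanish, so summing the exponential series proves the second.

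Assumption 2 and (13) give $\overline P_k\ge P_k>0$. Let $\xi\sim\mathcal N(0,I_n)$ be independent of everything else, and let $0\le\theta<1$. Then
$$\mathbb E\big[e^{\theta\tilde x_k'\overline P_k^{-1}\tilde x_k/2}\mid\mathcal I_k\big]=\mathbb E\big[e^{\sqrt\theta\,\xi'\overline P_k^{-1/2}\tilde x_k}\mid\mathcal I_k\big]\le\mathbb E\,e^{\theta\|\xi\|^2/2}=(1-\theta)^{-n/2}.$$
Markov's inequality with $\theta=1-1/y$ gives (16). $\square$

## V. Relaxation of the optimization problem

The authors of [1] suggested designing thresholds with an MSE bound in place of the exact MSE, but gave no guarantee for the resulting policy. A two-sided bound supplies one.

For a threshold policy $\pi$, a discount factor $0\le\alpha<1$ and a transmission price $\kappa\ge0$, let
$$J(\pi)=\mathbb E^\pi\sum_{k\ge1}\alpha^{k-1}\big[\operatorname{tr}(P_k-P_k^L)+\kappa\gamma_k\big].$$
This is the criterion of [1] without the local error, which does not depend on the policy. Define $\tilde J(\pi)$ by replacing $P_k-P_k^L$ with $W_k$, where $W_k=0$ when $\gamma_k=1$.

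**Proposition 1.** Let $\Pi$ be any class of policies of the form (1). If $\tilde\pi$ minimizes $\tilde J$ over $\Pi$, then
$$J(\tilde\pi)\le\frac{\overline c_q}{\underline c_q}\inf_{\pi\in\Pi}J(\pi),\qquad\frac{\overline c_q}{\underline c_q}\le\min\big(8,\ e^{2.96/\sqrt q}\big).$$

**Proof:** Theorem 1 and $\underline c_q<1<\overline c_q$ give $\underline c_q\tilde J\le J\le\overline c_q\tilde J$. Hence, for every $\pi\in\Pi$,
$$J(\tilde\pi)\le\overline c_q\tilde J(\tilde\pi)\le\overline c_q\tilde J(\pi)\le(\overline c_q/\underline c_q)J(\pi).$$
Lemma 6 bounds the ratio. $\square$

The relaxation makes the stage cost explicit, although transmission probabilities must still be evaluated. The guarantee is relative to policies of the form (1), and we make no claim about other triggers.

## VI. Illustrative examples

Let $n=q=2$, $A=\vartheta I$ and $C=Q=R=I$. Start the filter in steady state, so that $\Sigma_k=sI$ for some $s>0$.

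First take $\vartheta=2$ and $\delta_{t+j}=2\cdot4^{j-\tau}$. The thresholds coincide with their convex minorant, so $\sigma_1=4^{1-\tau}$ and $\sigma_j=\frac34\cdot4^{j-\tau}$ for $j\ge2$. Since $M_j=4^{\tau-j}sI$, Theorem 1 gives
$$\frac{3\tau+1}{4e}\,sI\ \le\ P_k-P_k^L\ \le\ \frac{(e-1)(3\tau+1)}4\,sI.$$
The excess error is therefore of order $\tau$. The incomplete gamma series gives $\beta(\tau,2)>1/(\tau+2)$, so the right-hand side of (8) exceeds $\frac{2\tau}{\tau+2}4^{\tau-1}s$. For $\tau=10$, the true excess trace lies between $5.7s$ and $26.7s$, whereas (8) gives more than $400{,}000s$.

Next, no bound that ignores the earlier thresholds can have a uniform accuracy guarantee. Take $\tau=2$ and fix $\delta_k$, so that
$$P_k-P_k^L=(\vartheta^2\eta_1+\eta_2)\,sI.$$
When $\delta_{t+1}=\delta_k$, the coefficient equals $(\vartheta^2+1)\beta(2,\delta_k)$. When $\delta_{t+1}\downarrow0$, its upper limit is at most one. An upper bound that does not distinguish these cases overshoots the second by a factor that is unbounded in $\vartheta$.

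## VII. Summary and conclusions

For cumulative-innovation triggering with positive thresholds known to the receiver, the greatest convex minorant of the thresholds determines the excess MSE matrix within a factor of eight. Linear thresholds are extremal and yield the optimal constants in every innovation dimension. Combining these bounds with the radial inequality of [1] gives a trace bound that is never worse than the earlier one and can be exponentially better. The same comparison lemma yields Gaussian bounds on all even moments, and the two-sided estimate gives a performance guarantee for relaxed threshold design.
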